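# AN UNBOUNDED ADDITIVE IMPROVEMENT ON THE GREEDY BOUND FOR SET COVERING AND INTEGER COVERING

Claude

*Autonomous unpublished manuscript*

Let $A$ be a nonnegative integer matrix with column sums at most $d$. For the problem $\min\{fy: Ay\ge b,\ y\in\{0,1\}^n\}$ with arbitrary costs $f\ge0$, we give a randomised polynomial-time algorithm whose expected cost is at most
$$\ln d-\tfrac1{500}\ln\ln\ln d+O(1)$$
times the optimum. The saving over the greedy guarantee $H(d)=\sum_{i\le d}1/i$ therefore tends to infinity with $d$.

For weighted set covering the algorithm is randomised rounding, with the linear program solved a second time shortly before the end. In that case the bound holds relative to the linear programming value.

## 1. Introduction

The subject of this paper is the integer covering problem
$$(C)\qquad Z=\min\{fy:\ Ay\ge b,\ y\in\{0,1\}^n\},$$
where $f\ge 0$, the entries of $A$ and $b$ are nonnegative integers, and every column of $A$ has sum at most $d$. We assume that $(C)$ is feasible. When $A$ is a 0–1 matrix and $b=\mathbf 1$, this is weighted set covering with sets of size at most $d$.

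The greedy heuristic finds a solution of cost at most $H(d)Z$. This was proved by Johnson [9] and Lovász [12] for set covering with unit costs, by Chvátal [3] for general costs, and by Dobson [4] for $(C)$. Wolsey [18] showed that all these results are cases of one theorem on covering an integer-valued submodular function, and went on to ask what guarantees other algorithms can achieve.

The leading term is known to be right: Trevisan [17] proved that a ratio of $\ln d-O(\ln\ln d)$ is NP-hard to attain. What remains is whether an unbounded amount can be subtracted from $H(d)$. The published improvements that we know of are all bounded. For set covering with unit costs, Duh and Fürer [5] obtain $H(d)-1/2$, and Fürer and Yu [6] obtain about $H(d)-0.64$ for large $d$. For general costs the known savings tend to zero. The first is due to Hassin and Levin [8], and the best, $\Omega(\ln^2d/d)$, to Gupta, Lee and Li [7]. Slavík [15] has an unbounded second-order term for unit costs, but his parameter is the total number of rows, which may be arbitrarily larger than $d$.

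Our main result is that $\Omega(\ln\ln\ln d)$ can be subtracted, for arbitrary costs and for the whole of problem $(C)$. The algorithm is randomised. The result is asymptotic: we have not optimised the constant $1/500$, and the bound is below $H(d)$ only for extremely large $d$. We do not obtain it for general submodular functions.

The starting point is randomised rounding [13] followed by a repair step [16, 2]. One samples an optimal fractional cover with intensity $\ln d$ and then covers the remaining points one at a time. We prove that the last part of this sampling is wasteful. At intensity about $\ln d-\frac1{500}\ln\ln\ln d$, a set may still contain an unbounded expected number of uncovered points. Yet these points have a fractional cover whose expected cost is a vanishing fraction of the original cost. So it pays to stop and solve the linear program again.

The cheap cover is obtained by moving weight onto sets that have kept unusually many points. Reweighting of this kind is familiar from the nibble method of Rödl [14] and its fractional form due to Kahn [10]. That method assumes that any two points lie together in sets of small total weight. We have no such assumption, and most of the proof deals with pairs of points that violate it.

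Section 2 describes and analyses the heuristic for set covering. Section 3 extends the result to $(C)$ and gives two negative results. The first shows that $\ln\ln\ln d$ is the right order for the moment at which the linear programming value falls. The second shows that Wolsey's relaxation cannot give any saving for general submodular functions.

## 2. The linear relaxation and a two-stage heuristic

Let $V$ be a finite set of points. Each column $j\in N$ has a set $S_j\subseteq V$ and a cost $f_j\ge0$. We write $j\ni v$ for $v\in S_j$. A *fractional cover* of $U\subseteq V$ is a vector $x\ge0$ with $\sum_{j\ni v}x_j\ge1$ for all $v\in U$. The least cost of such a vector is denoted by $Z^*(U)$.

To *sample $x$ for time $t$* is to select each column $j$ independently with probability $1-e^{-tx_j}$. The expected cost is at most $t\,fx$. A point that is fractionally covered by $x$ is missed with probability at most $e^{-t}$.

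**A Two-Stage Heuristic**

The input is a fractional cover $x$ of $V$ and a number $k\ge16$. Put $L=\lfloor(\ln\ln k)^{1/500}\rfloor$.

*Step 1.* Sample $x$ for time $T=\ln(k/L)$. Let $U$ be the set of uncovered points.

*Step 2.* Find a minimum cost fractional cover of $U$, and sample it for time $\ln L$.

*Step 3.* For each point still uncovered, add a cheapest column containing it.

The probabilities are needed only to polynomially many bits, so the heuristic runs in polynomial time. Ordinarily $k=d$, but Section 3 needs sets of arbitrary size. Put $\eta_j=|S_j|/k$.

**Theorem 1.** *The heuristic returns a cover of expected cost at most*
$$\sum_j f_jx_j\left(\ln k-\tfrac1{500}\ln\ln\ln k+7\max\{1,\eta_j\}\right).$$

**Corollary.** *If all sets have size at most $d$, where $d\ge16$, then a cover of expected cost at most $(\ln d-\frac1{500}\ln\ln\ln d+7)Z^*(V)$ can be found in polynomial time. In particular this factor bounds the integrality gap $Z/Z^*(V)$.*

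Theorem 1 rests on the following statement about Step 1.

**Theorem 2.** *Let $L\ge2$ be an integer with $L^{500}\le\ln\ln k$. If a fractional cover $x$ of $V$ is sampled for time $T=\ln(k/L)$, then the uncovered set $U$ satisfies*
$$\mathbb E\,Z^*(U)\le\frac1L\sum_jf_jx_j(2+11\eta_j).$$

**Proof of Theorem 1.** Step 1 has expected cost at most $(\ln k-\ln L)fx$. By Theorem 2, Step 2 has expected cost at most $\frac{\ln L}{L}\sum_jf_jx_j(2+11\eta_j)$; this also holds for $L=1$, when nothing is sampled. A point $v$ reaches Step 3 with probability at most $1/k$, and its cheapest column costs at most $\sum_{j\ni v}f_jx_j$. So Step 3 has expected cost at most $\sum_jf_jx_j\eta_j$. Now use $(\ln L)/L\le1/e$ and $\ln L\ge\frac1{500}\ln\ln\ln k-\ln2$. ∎

The proof of Theorem 2 takes three propositions. The objects introduced in them belong to the analysis only.

We may assume that
$$\sum_{j\ni v}x_j=1\qquad(v\in V).\tag{1}$$
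To arrange this, thin each $S_j$ by keeping each of its points $v$ independently with probability $1/\sum_{h\ni v}x_h$. Replace $j$ by one column of cost $f_j$ for each outcome, and divide $x_j$ among these columns according to their probabilities. The two samplings can be coupled so that $U$ only grows, and a fractional cover by the new columns gives one of equal cost by the old.

Let each column $j$ *arrive* according to an independent Poisson process of rate $x_j$. Let $U_t$ be the set of points uncovered at time $t$, so that $U=U_T$. Define
$$\mu_t=e^t/k,\qquad Y_j(t)=\mu_t|S_j\cap U_t|,\qquad \kappa(u,v)=\sum_{j\ni u,v}x_j .$$
By (1), $Y_j$ is a martingale with $Y_j(0)=\eta_j$, and it has no upward jumps.

All processes below evolve deterministically between arrivals. The *drift* of such a process is its time derivative plus $\sum_hx_h\Delta_h$, where $\Delta_h$ is the jump that an arrival of $h$ would cause. We use the standard fact that the expected change of a bounded process up to a bounded stopping time is the expected integral of its drift. If the process has further downward jumps, the integral is an upper bound.

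Fix the constants
$$g=12\ln L,\quad \theta=Le^{20g}=L^{241},\quad \Gamma=L^3e^{\theta L},\quad J=\theta L^3,\quad \Lambda=1+18\Gamma^2\theta^2L^8 .$$
Then $\ln\Lambda\le3L^{242}$, so $\ln(g\Lambda^J)\le4L^{486}$. The hypothesis $L^{500}\le\ln\ln k$ thus gives $T\ge g\Lambda^J$.

We first find a time at which few pairs of surviving points in a set are strongly correlated, relative to the time that remains. Let $t_i=T(1-\Lambda^{-i})$ for $0\le i\le J$. Choose $i$ uniformly from $\{1,\dots,J\}$, independently of the arrivals, and put
$$s=t_i,\qquad D=T-s,\qquad \delta=1/(t_i-t_{i-1}).$$
Then
$$D\ge g,\qquad \delta D=1/(\Lambda-1).\tag{2}$$
Call $u$ and $v$ *near* if $\kappa(u,v)\ge\delta$, and *far* otherwise. Every point is near itself.

A column $j$ is *swollen* if $Y_j(t)\ge L$ for some $t\le s$. It is *regular at* a point $v\in S_j\cap U_s$ if it is not swollen and
$$\theta\mu_s\,|\{u\in S_j\cap U_s:\ u\text{ is near }v\}|\le1 .$$

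**Proposition 1.** *The probability that $S_j$ contains a point of $U_T$ at which $j$ is not regular is at most $3\eta_j/L$.*

**Proof.** We may suppose that $\eta_j<L$. Let $\sigma$ be the first time that $Y_j$ reaches $L$. By the maximal inequality, $j$ is swollen with probability at most $\eta_j/L$. As $Y_j$ has no upward jumps, $\mathbb E\,Y_j(T\wedge\sigma)^2\le L\eta_j$.

For an ordered pair $u,v\in S_j$, possibly with $u=v$, let
$$\xi_{uv}(t)=\mu_t^2\,\mathbf 1[u,v\in U_t],\qquad p_{uv}(t)=\mathbb E\big(\xi_{uv}(t)\mathbf 1[t<\sigma]\big).$$
Columns containing $u$ or $v$ arrive at rate $2-\kappa(u,v)$. So $\xi_{uv}$ has drift $\kappa(u,v)\xi_{uv}$. Since $Y_j^2=\sum_{u,v}\xi_{uv}$, we get
$$\sum_{u,v}\kappa(u,v)\int_0^Tp_{uv}(t)\,dt\le L\eta_j .$$
Moreover $e^{-\kappa(u,v)t}p_{uv}(t)$ is nonincreasing. If $u$ and $v$ are near for the choice $i$, it follows that
$$\kappa(u,v)\int_{t_{i-1}}^{t_i}p_{uv}(t)\,dt\ge(1-e^{-1})\,p_{uv}(t_i)\ge\tfrac12p_{uv}(t_i).$$
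Let $P$ be the number of ordered near pairs in $S_j\cap U_s$. Averaging over $i$ gives $\mathbb E(\mu_s^2P\,\mathbf 1[s<\sigma])\le2L\eta_j/J$.

If $j$ is not swollen, it fails to be regular at no more than $\theta\mu_sP$ points. Each of these survives to time $T$ with probability $e^{-D}=L\mu_s$. The required probability is therefore at most $\eta_j/L+2\theta L^2\eta_j/J=3\eta_j/L$. ∎

For the next two propositions we condition on $i$ and on the arrivals up to time $s$. For $s\le t\le T$, define the *crowding* of a point $u$ by
$$C_u(t)=\sum_{h\ni u}x_hY_h(t).$$
Call $u$ *active* at time $t$ if $u\in U_t$ and $\int_s^tC_u<LD$.

Every column $j$ that is not swollen now makes fair bets that its active points will stay uncovered. Its fortune $M_j$ will serve as a multiplier for $x_j$. For $u\in S_j$, its *stake* on $u$ is
$$w_{ju}(t)=\theta\mu_te^{-19G_{ju}(t)}\ \text{ if $u$ is active},\qquad w_{ju}(t)=0\ \text{ otherwise}.$$
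Here $G_{ju}(s)=0$ and
$$G_{ju}'=\sum_{h\ni u}x_hr_{jh},\qquad r_{jh}=\min\Big\{1,\sum_{u'\in S_j\cap S_h}w_{ju'}\Big\}.$$
These equations are Lipschitz between the finitely many changes of the active set, so they have a unique solution. The fortune starts at $M_j(s)=1$ and is multiplied by $e^{-r_{jh}}$ when $h$ arrives. Between arrivals it satisfies
$$M_j'/M_j=\sum_hx_h(1-e^{-r_{jh}}).$$
Informally, $G_{ju}$ measures what $j$ has gained from the absence of the columns through $u$. The stake on $u$ is reduced as this gain accumulates.

For $I\subseteq S_j$ write $w_j(I)=\sum_{u\in I}w_{ju}$. By (1), between changes of the active set we have
$$w_j(I)'=\sum_hx_h\,w_j(I\cap S_h)\,(1-19r_{jh}).\tag{3}$$
An arrival of $h$ lowers $w_j(I)$ by $w_j(I\cap S_h)$. A point that becomes inactive through crowding can only lower it further.

**Proposition 2.** *If $j$ is not swollen, then*

a) $\mathbb E\,M_j(T)=1$;

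b) *$M_j$ reaches $\Gamma$ by time $T$ with probability at most $e^{\theta L}/\Gamma^2$;*

c) *$G_{jv}(T)\ge g$ for every $v\in S_j$ that is active at time $T$.*

**Proof.** a) The drift of $M_j$ is zero.

b) Let $X=M_j^2e^{w_j(S_j)}$. Write $w=w_j(S_j\cap S_h)$ and $r=r_{jh}=\min\{1,w\}$. By (3), the drift of $X$ is
$$X\sum_hx_h\big[\,2(1-e^{-r})+w(1-19r)+e^{-2r-w}-1\,\big].$$
If $w\le1$, the bracket is at most $2r+r-19r^2-3r+\frac92r^2\le0$. If $w>1$, it is at most $2-18w<0$. So $X$ is a nonnegative supermartingale. Since $X(s)=e^{\theta Y_j(s)}\le e^{\theta L}$, the maximal inequality gives b).

c) Suppose that $G_{jv}(T)<g$. By (2), $T-g\ge s$. Throughout $[T-g,T]$ we have $\mu_t\ge e^{-g}/L$, and hence $w_{jv}\ge\theta e^{-20g}/L=1$. Thus $r_{jh}=1$ for every $h\ni v$, and $G_{jv}'=1$ on an interval of length $g$. This is a contradiction. ∎

The main step is to show that the columns through a surviving point are, taken together, very likely to end up rich. Fix $v\in U_s$, and let $N_v$ be the set of columns that are regular at $v$. For $j\in N_v$, let $I_j$ be the set of points of $S_j$ near $v$, and put
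$$W_j=M_j\exp\big(-\tfrac13w_j(I_j)-\tfrac14G_{jv}\big).$$
We stop $W_j$ when $M_j$ first reaches $\Gamma$. Since $M_j$ has no upward jumps, $W_j\le\Gamma$ at all times. Finally let $W=\sum_{j\in N_v}x_jW_j$. The processes $W_j$ and $W$ depend on $v$.

**Proposition 3.** *If $\sum_{j\in N_v}x_j\ge\frac12$, then $\Pr\big(W(T)\le L^{-2}\mid v\in U_T\big)\le4L^{-2}$.*

**Proof.** Under the conditioning, columns containing $v$ do not arrive, and all other columns arrive as before. Drifts and expectations in this proof refer to the conditioned process. We shall bound the drift of $1/W$.

Let $j\in N_v$ be a column that has not been stopped. Split its stake on $S_h$ into a near part and a far part:
$$n_{jh}=w_j(I_j\cap S_h),\qquad \varphi_{jh}=w_j\big((S_j\setminus I_j)\cap S_h\big).$$
Omitting subscripts, we have $r=\min\{1,n+\varphi\}$. Put $m=\min\{1,n\}$ and $q=1-e^{-r+m/3}$. Then
$$m\le r,\qquad 0\le q\le1-e^{-1},\qquad q\le m+\varphi,\qquad n(1-19r)\le m(1-19r).\tag{4}$$
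The last inequality holds because $n>m$ implies $r=1$. For a stopped column, set all these quantities to zero.

By (3) and (4), between jumps
$$W_j'/W_j\ge\sum_hx_h\big[\,1-e^{-r}-\tfrac13m(1-19r)\,\big]-\tfrac14\sum_{h\ni v}x_hr .$$
For $h\ni v$ the bracket is at least $(1-e^{-1})r-r/3\ge r/4$. For $h\not\ni v$ we use
$$q\le1-e^{-r}-\tfrac13me^{-r}\le1-e^{-r}-\tfrac13m(1-r),$$
which shows that the bracket is at least $q+6mr\ge q+6m^2$. Therefore
$$W_j'/W_j\ge\sum_{h\not\ni v}x_h\,(q_{jh}+6m_{jh}^2).\tag{5}$$

An arrival of $h$ multiplies $W_j$ by $e^{-r+n/3}\ge1-q$. Let a bar denote the average over $j\in N_v$ with weights $x_jW_j/W$. By (4) and convexity, the arrival multiplies $1/W$ by at most
$$\frac1{1-\bar q_h}\le1+\bar q_h+3\bar q_h^{\,2}\le1+\bar q_h+6\,\overline{m^2_h}+6\bar\varphi_h^{\,2}.$$
A point that becomes inactive through crowding can only lower $1/W$. Comparing with (5), we see that the near terms cancel, and
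$$\text{drift of }1/W\ \le\ \frac6W\sum_hx_h\bar\varphi_h^{\,2}.\tag{6}$$

It remains to bound the far terms. Let $\tau$ be the first time that $W\le L^{-2}$, or $T$ if there is no such time. Up to $\tau$ the process $1/W$ is bounded, as no jump multiplies it by more than $e$. Let $F_t$ be the set of active points far from $v$, and let
$$\kappa_v(u)=\sum_{j\in N_v,\ j\ni u}x_j\le\kappa(u,v).$$
Before $\tau$ the averaging weights are at most $\Gamma L^2x_j$. Every stake is at most $\theta\mu_t$, so
$$\bar\varphi_h\le\Gamma\theta L^2\mu_t\sum_{u\in F_t\cap S_h}\kappa_v(u)\le\Gamma\theta L^2\,\delta\,Y_h(t).$$
Apply each of these two bounds to one factor of $\bar\varphi_h^{\,2}$. The right side of (6) is then at most
$$6\Gamma^2\theta^2L^6\,\delta\sum_{u\in F_t}\kappa_v(u)\,\mu_tC_u(t).\tag{7}$$

Take $u\in U_s$ far from $v$. It is covered at rate $1-\kappa(u,v)$, so
$$\psi(t)=e^{(1-\kappa(u,v))(t-s)}\,\mathbf 1[u\in U_t]$$
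is a martingale of mean one. By (2), $\mu_t\mathbf 1[u\in U_t]\le e^{\delta D}\mu_s\psi(t)\le3\mu_s\psi(t)$. By the definition of activity, $\int_s^T\mathbf 1[u\in F_t]\,C_u(t)\,dt\le LD$. The martingale property now gives
$$\mathbb E\int_s^T\mathbf 1[u\in F_t]\,\mu_tC_u(t)\,dt\le3\mu_s\,\mathbb E\Big(\psi(T)\int_s^T\mathbf 1[u\in F_t]\,C_u(t)\,dt\Big)\le3\mu_sLD .$$
No column of $N_v$ is swollen, so
$$\mu_s\sum_{u\in U_s}\kappa_v(u)=\sum_{j\in N_v}x_jY_j(s)\le L.$$
The expected integral of (7) is therefore at most $18\Gamma^2\theta^2L^8\delta D$, which equals $1$ by (2).

Regularity gives $w_j(I_j)\le1$ at time $s$, so $1/W(s)\le2e^{1/3}<3$. Hence $\mathbb E(1/W(\tau))\le4$, and Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** Say that $v\in U_T$ *fails* if $\sum_{j\in N_v}x_j\ge\frac12$ and its process has $W(T)\le L^{-2}$. Define $x_j'=x_j(X_j^1+X_j^2+X_j^3+X_j^4)$, where

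- $X_j^1=2$ if $S_j$ contains a point of $U_T$ at which $j$ is not regular, and $X_j^1=0$ otherwise;
- $X_j^2=\frac1{LD}\int_s^TY_j(t)\,dt$;
- $X_j^3=1$ if $S_j$ contains a point that fails, and $X_j^3=0$ otherwise;
- $X_j^4=0$ if $j$ is swollen; otherwise $X_j^4=L^2\Gamma$ if $M_j$ reaches $\Gamma$, and $X_j^4=M_j(T)/L$ if it does not.

We check that $x'$ fractionally covers each $v\in U_T$. If $\sum_{j\in N_v}x_j<\frac12$, the terms $X^1_j$ suffice. If $v$ is inactive at time $T$, then $\sum_{j\ni v}x_jX_j^2=\frac1{LD}\int_s^TC_v\ge1$. If $v$ fails, the terms $X^3_j$ suffice.

In the remaining case $v$ is active and $W(T)>L^{-2}$. A stopped column $j\in N_v$ has $W_j(T)\le\Gamma$. By Proposition 2c), every other $j\in N_v$ has $W_j(T)\le e^{-g/4}M_j(T)=L^{-3}M_j(T)$. In both cases $X_j^4\ge L^2W_j(T)$, and so $\sum_{j\ni v}x_jX_j^4\ge L^2W(T)>1$.

Now take unconditional expectations. Proposition 1 gives $\mathbb EX_j^1\le6\eta_j/L$. As $Y_j$ is a martingale, $\mathbb EX_j^2=\eta_j/L$. Each point lies in $U_T$ with probability $L/k$, so Proposition 3 gives $\mathbb EX_j^3\le4\eta_j/L$. Proposition 2 gives $\mathbb EX_j^4\le1/L+L^2e^{\theta L}/\Gamma=2/L$. Thus $\mathbb E\,x_j'\le x_j(2+11\eta_j)/L$. ∎

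## 3. Integer covering and two limitations

We now return to $(C)$. A preliminary round of sampling will turn the problem into a set covering problem with much smaller sets.

**Theorem 3.** *There is a randomised polynomial-time algorithm that, for every instance of $(C)$ with column sums at most $d$, where $d\ge16$, returns a feasible solution of expected cost at most $\big(\ln d-\frac1{500}\ln\ln\ln d+O(1)\big)Z$.*

**Proof.** For bounded $d$ the greedy heuristic suffices, so let $t=\ln d$ be large. Put $\tau=\lfloor t-\sqrt t\rfloor$ and $k=e^{\sqrt t}$.

For $F\subseteq N$ let $b_i^F=\max\{0,\,b_i-\sum_{j\in F}a_{ij}\}$. Every solution of $(C)$ satisfies the knapsack cover inequalities
$$\sum_{j\notin F}\min\{a_{ij},b_i^F\}\,x_j\ge b_i^F .$$
As in [1, 11], we can find in polynomial time an $x\in[0,1]^n$ with $fx\le Z$ that satisfies them for the single set $F=\{j:x_j\ge1/\tau\}$. One runs the ellipsoid method with a binary search on the cost, and tests each trial point only against the inequalities for its own $F$.

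Select the columns of $F$, at cost at most $\tau\sum_{j\in F}f_jx_j$. Delete them and the satisfied rows. Replace $b_i$ by $b_i^F$ and $a_{ij}$ by $\min\{a_{ij},b_i^F\}$. The data are still integers, and now $a_{ij}\le b_i$, $Ax\ge b$ and $x_j<1/\tau$. Sample $x$ for time $\tau$.

Fix a row $i$ and let $\alpha_j=a_{ij}/b_i$. Call $j$ *big* if $\alpha_j\ge\frac12$, and *small* otherwise. Call a big column *partial* if $\alpha_j<1$. The row is satisfied by any two big columns, or by one big column that is not partial. Put
$$\beta=\sum_{\rm big}x_j,\qquad \pi=\sum_{\rm partial}x_j,\qquad \sigma=\sum_{\rm small}\alpha_jx_j,\qquad \zeta=\beta+1.2\sigma-1 .$$
By integrality a partial column has $\alpha_j\le1-1/b_i$. Hence $1\le\beta-\pi/b_i+\sigma$, which gives
$$\zeta\ge0.2\sigma+\pi/b_i,\qquad \pi\le\beta\le1+\zeta.\tag{8}$$

A small column is sampled with probability at least $(1-e^{-1})\tau x_j$, and it has $1-e^{-6\alpha_j}\ge2(1-e^{-3})\alpha_j$. Note that $2(1-e^{-1})(1-e^{-3})>1.2$. If $\Sigma$ is the sum of $\alpha_j$ over the sampled small columns, then
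$$\Pr(\Sigma<1)\le e^6\,\mathbb Ee^{-6\Sigma}\le e^{6-1.2\tau\sigma}.$$
No big column is sampled with probability $e^{-\tau\beta}$. The probability that the only sampled big column is a partial one is $e^{-\tau\beta}\sum_{\rm partial}(e^{\tau x_j}-1)\le2\tau\pi e^{-\tau\beta}$. Put $P=e^{6-\tau(1+\zeta)}$. The row is then left unsatisfied with no big column with probability at most $P$. It is left unsatisfied with one big column with probability at most $2\tau\pi P$.

*Rows with $\zeta\ge4/\sqrt t$.* Here $\tau(1+\zeta)\ge t+2\sqrt t$. By (8), the row is unsatisfied with probability at most $(1+2\tau(1+\zeta))P\le1/d$.

In that event we repair it by the bucketing method of [1]. List the columns with $\alpha_j>0$ in decreasing order of $\alpha_j$, and give them consecutive intervals of lengths $2x_j\le1$, starting at $0$. Choose $\omega$ uniformly in $[0,1)$, and select the columns whose intervals meet $\omega+\mathbb Z$. Let $\alpha(\cdot)$ be the nonincreasing step function equal to $\alpha_j$ on the interval of $j$, and to zero after the last interval. The selected columns contribute
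$$\sum_{l\ge0}\alpha(\omega+l)\ge\int_1^\infty\alpha\ge2-1=1,$$
so the row is satisfied. Column $j$ is selected with probability $2x_j$, and it occurs in at most $d$ rows. All these repairs together have expected cost at most $2fx$.

*Rows with $\zeta<4/\sqrt t$.* By (8), $\beta\ge1-\sigma\ge1-20/\sqrt t$. If such a row is unsatisfied, we replace it by points of a set covering instance, as follows.

- If a big column was sampled, create one point, contained in all the other big columns.
- Otherwise, divide the partial columns into at most $1+\pi\sqrt t$ groups, each of $x$-weight at most $2/\sqrt t$. Use one empty group if there are no partial columns. For each group create a point, contained in all big columns outside that group.

Covering these points satisfies the row. In the second case this holds because no single partial column covers them all.

The columns through each new point have $x$-weight at least $1-22/\sqrt t$. So $\tilde x=x/(1-22/\sqrt t)$ is a fractional cover, whatever the outcome of the sampling. By (8), the expected number of points created for row $i$ is at most
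$$P(1+\pi\sqrt t+2\tau\pi)\le b_ie^{6-\tau}\,e^{-\tau\zeta}(1+3\tau\zeta)\le2b_ie^{6-\tau}.$$
These points belong only to columns with $b_i\le2a_{ij}$. The new sets $S_j$ therefore satisfy $\mathbb E|S_j|\le4de^{6-\tau}\le4e^7k$.

Apply Theorem 1 to $\tilde x$ and $k$. Since $\ln\ln\ln k=\ln\ln\ln d-\ln2$, the expected cost is at most
$$\big(1+O(1/\sqrt t)\big)\big(\sqrt t-\tfrac1{500}\ln\ln\ln d+O(1)\big)fx=\big(\sqrt t-\tfrac1{500}\ln\ln\ln d+O(1)\big)fx .$$
Adding the costs of $F$, of the sampling for time $\tau$, and of the repairs proves the theorem. ∎

Next we show that the triple logarithm in Theorem 2 cannot be replaced by a function of larger order. The linear programming value may stay essentially unchanged until time $\ln k-2\ln\ln\ln k$.

**Proposition 4.** *There are instances with unit costs and sets of size $k$, and optimal fractional covers $x$, for which sampling $x$ for time $\ln k-2\ln\ln\ln k$ leaves $\mathbb E\,Z^*(U)\ge(1-o(1))Z^*(V)$ as $k\to\infty$.*

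**Proof.** Let $q=\lceil\ln^2k\rceil$ and $V=\{1,\dots,k\}^q$, and take the axis-parallel lines as sets. The vector $x\equiv1/q$ is optimal, with cost $k^{q-1}$. Put $\lambda=(\ln\ln k)^2$, so that the sampling time is $t=\ln(k/\lambda)$.

Condition on $v\in U$, and take a line through $v$. Its other points are uncovered independently, each with probability $e^{-t(1-1/q)}=(1+o(1))\lambda/k$. Fix $\varepsilon>0$. By the Chernoff bound, the line has more than $(1+\varepsilon)\lambda$ uncovered points with probability $e^{-\Omega(\lambda)}=o(1/q)$.

The expected number of uncovered points that lie on no such line is therefore $(1-o(1))\lambda k^{q-1}$. Each line contains at most $(1+\varepsilon)\lambda$ of them. Hence $\mathbb E\,Z^*(U)\ge(1-o(1))k^{q-1}/(1+\varepsilon)$. ∎

Finally, consider the general problem $\min\{\sum_{j\in S}f_j: z(S)=z(N)\}$. Here $z$ is integer-valued, nondecreasing and submodular, with $z(\emptyset)=0$ and $z(\{j\})\le d$. Wolsey [18] obtains the factor $H(d)$ by comparison with the inequalities
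$$\sum_j\big(z(S\cup\{j\})-z(S)\big)y_j\ge z(N)-z(S)\quad(S\subseteq N),\qquad y\ge0.\tag{9}$$
For set covering these are equivalent to the usual relaxation, so the Corollary bounds their integrality gap. A simple example shows that no such improvement holds for general $z$.

**Proposition 5.** *For every $d$, the integrality gap of (9) can be arbitrarily close to $H(d)$, even with unit costs.*

**Proof.** Let $m=d!$, and let $z(S)$ be the concave function of $|S|$ that has slope $r$ for $m/r$ steps, for $r=d,d-1,\dots,1$ in turn, and is constant thereafter. Every cover has at least $mH(d)$ elements. Where the next step has slope $r\ge1$, we have $z(N)-z(S)\le rm$ and $|S|<mH(d)$. Hence $y_j=m/(n-mH(d))$ satisfies (9), where $n=|N|$. Its cost tends to $m$ as $n\to\infty$. ∎

An extension of Theorem 3 to all submodular functions would thus need a stronger lower bound than (9). We leave that question open.
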